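# A short proof of the convex hull description for the critical node problem on a cycle of length 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the path formulation of the critical node problem, without its cardinality constraint. Di Summa, Grosso and Locatelli showed that, on a cycle of length 4, adding five inequalities to the linear relaxation gives a non-redundant description of the convex hull of the integer solutions. We give a short, self-contained proof. Comparing an extreme point with two integer solutions reduces the cycle to a triangle, where the same device and one explicit convex combination finish the argument. The method also gives the description for a clique with four nodes, which those authors stated without proof.

**Keywords:** Critical Node Problem, Convex Hull, Valid Inequalities, Extreme Points

## 1 Introduction

The *critical node problem* (CNP) asks for a set of at most $K$ nodes of an undirected graph whose deletion disconnects as many node pairs as possible. Arulselvan et al. [2] formalize the problem and prove that it is NP-hard. We are concerned with the polytopes that arise when its path formulation is written for a small graph and the cardinality constraint is dropped.

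Di Summa, Grosso and Locatelli [3] study these polytopes as a source of cutting planes. Their principal polyhedral result [3, Proposition 9] is a complete and non-redundant description for the cycle of length 4. The proof follows a technique of Lovász [5] and examines the optimal solutions of an arbitrary objective function. It takes seven lemmas and then four cases on the support of the objective, the last of which runs through the candidate optimal solutions. We know of no other proof. The same paper describes the polytopes of cliques with three and four nodes, omitting the proof for the latter.

Padberg [6] studies the Boolean quadric polytope, which is closely related to the model for a clique. The substitution $X_{ij}=x_i+x_j-y_{ij}$ turns the clique inequalities of [3] into his clique inequalities, and the triangle case below is a monotone variant of his description for three nodes.

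Gupte et al. [4] describe convex hulls of graphs of bilinear functions, including functions whose terms are the edges of a cycle. Andres et al. [1] study the multi-separator polytope, in which the pair variables record separation exactly, and obtain a complete description for paths when all node pairs are considered.

Our contribution is a short proof of [3, Proposition 9], including non-redundancy. It rests on one observation: the solution that deletes two opposite nodes of the cycle satisfies all but four of the relevant inequalities at equality. Every other extreme point must therefore make one of these four tight, and this reduces the problem to a triangle. No objective function is needed. We use only basic facts about polyhedra [7, Chapter 8], and no result of [3] or [6].

Section 2 fixes the model. Section 3 presents the inequalities and states the convex hull results, the main one being Proposition 3. Section 4 proves them. Sections 3.1.1 and 4.3 give further results on cliques and are not needed for the cycle.

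## 2 Basic model

Let $G=(V,E)$ be a graph. There is a variable $x_i$ for each node, equal to 1 when $i$ is deleted. There is also a variable $y_{ij}=y_{ji}$ for each pair of distinct nodes, which may equal 1 only when the pair is disconnected. For $U\subseteq V$ we write
$$x(U)=\sum_{i\in U}x_i,\qquad y(U)=\sum_{i,j\in U,\ i<j}y_{ij},$$
and throughout we set $s=x(V)$. The *feasible solutions* are defined by
$$y_{ij}\le x(V(P))\qquad\text{for every induced path $P$ with endnodes $i\neq j$,}\tag{1}$$
$$x_i,\ y_{ij}\in\{0,1\}.\tag{2}$$
The inequalities for non-induced paths follow from (1) and $x\ge\mathbf 0$. The *linear relaxation* replaces (2) with the bounds $0\le x_i\le 1$ and $0\le y_{ij}\le 1$. We denote by $H(G)$ the convex hull of the feasible solutions.

For $S\subseteq V$, let $z^S$ be the feasible solution in which $x$ is the incidence vector of $S$ and every $y_{ij}$ is as large as possible. These are the *standard solutions* of [3].

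## 3 Valid inequalities

All the inequalities in this section appear in [3]. We recall why they are valid.

### 3.1 Clique inequalities

For a clique $Q$ with $q$ nodes and an integer $1<t<q$, the *clique inequality* is
$$y(Q)\le (q-t)\,x(Q)+\frac{t(t-1)}2.\tag{3}$$
A feasible solution with $x(Q)=r$ satisfies $y(Q)\le r(q-r)+r(r-1)/2$, with equality if it is standard. As computed in [3], the right-hand side of (3) exceeds this number by $(t-r)(t-r-1)/2\ge0$. Hence (3) is valid, and it is tight at $z^S$ when $|S\cap Q|\in\{t-1,t\}$.

#### 3.1.1 Strength of the inequalities

The next statement is proved in [3] for $t\in\{2,q-1\}$, and the remaining values of $t$ are left there as a conjecture. It is essentially Padberg's facet theorem for clique inequalities [6], so we claim no novelty for it. A direct proof takes only a few lines.

**Proposition 1** *For every clique $Q$ of $G$ with $q$ nodes and every integer $1<t<q$, inequality (3) induces a facet of $H(G)$.*

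*Proof.* The face induced by (3) is nonempty and does not contain the origin, which is feasible. It thus suffices to show that every equation $ax+by=\gamma$ holding on this face is a multiple of the equality form of (3).

Take a feasible solution on the face and set to 0 all variables that do not occur in (3). For $v\notin Q$ and $u\ne v$, we can raise first $x_v$ and then $y_{uv}$ to 1 without leaving the face. So $a_v=b_{uv}=0$.

Now let $i\in Q$ and $S\subseteq Q\setminus\{i\}$ with $|S|=t-1$. Both $z^S$ and $z^{S\cup\{i\}}$ lie on the face, and subtracting gives
$$a_i+\sum_{j\in Q\setminus(S\cup\{i\})}b_{ij}=0.$$
Since $1\le t-1\le q-2$, for any distinct $j,k\in Q\setminus\{i\}$ we can choose $S$ containing $j$ but not $k$. Exchanging $j$ and $k$ gives $b_{ij}=b_{ik}$. Hence all $b_{ij}$ with $i,j\in Q$ have a common value $\beta$, and $a_i=-(q-t)\beta$. Evaluating at a point of the face gives $\gamma=\beta t(t-1)/2$. □

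#### 3.1.2 Cliques with three or four nodes

For a clique $T$ with three nodes, (3) reads
$$y(T)\le x(T)+1.\tag{4}$$
In $K_4$ there are four such inequalities, and the whole node set gives two more:
$$y(V)\le 2s+1,\qquad y(V)\le s+3.\tag{5}$$

**Proposition 2** ([3, Propositions 5 and 6]) *For $G=K_3$ and $G=K_4$, the linear relaxation together with all clique inequalities is a non-redundant description of $H(G)$.*

The proof is given in Sections 4.1, 4.3 and 4.4.

### 3.2 Cycles of length 4

Let $C_4$ have nodes $1,2,3,4$ and edges $12,23,34,14$. Then (1) consists of $y_{ij}\le x_i+x_j$ for the four edges, and of
$$y_{13}\le x_1+x_3+x_k,\qquad k\in\{2,4\},\tag{6}$$
$$y_{24}\le x_2+x_4+x_k,\qquad k\in\{1,3\}.\tag{7}$$
The five additional inequalities are
$$y_{13}+y_{24}\le s,\tag{8}$$
$$y(T)\le s+1,\qquad T\subset V,\ |T|=3.\tag{9}$$

To check their validity, take a feasible solution. If $s\ge2$, they follow from $y\le\mathbf 1$. If $s\le1$, then (6) and (7) each have a choice of $k$ with $x_k=0$, so $y_{ij}\le x_i+x_j$ for all six pairs. Summing gives (8) and $y(T)\le 2s\le s+1$.

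We can now state the main result.

**Proposition 3** ([3, Proposition 9]) *The linear relaxation together with (8) and (9) is a non-redundant description of $H(C_4)$.*

The proof is given in Sections 4.2 and 4.4. (The statement in [3] refers by a misprint to the clique system (30)–(31) of that paper. The system meant, and treated in its proof, is the cycle system (35)–(37), which is the one above.)

## 4 Convex hull description

Let $G$ be one of $K_3$, $C_4$, $K_4$. Let $R(G)$ be the polyhedron defined by the proposed description *without* the bounds $x_i\le1$ and $y_{ij}\ge0$. We say that $(x',y')$ *dominates* $(x,y)$ if $x'\le x$ and $y'\ge y$. A point is *covered* if some point of $H(G)$ dominates it.

**Lemma 4** *(a) Every covered point of the unit cube belongs to $H(G)$. (b) If all extreme points of $R(G)$ are covered, then all points of $R(G)$ are covered.*

*Proof.* (a) Setting one $x_i$ to 1, or one $y_{ij}$ to 0, is an affine map that preserves feasibility, so it maps $H(G)$ into itself. By convexity, we also stay in $H(G)$ when we raise $x_i$ to any value up to 1 or lower $y_{ij}$ to any value down to 0.

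(b) Because of the bounds $x\ge\mathbf 0$ and $y\le\mathbf 1$, the polyhedron $R(G)$ contains no line, and its recession directions satisfy $x\ge\mathbf 0$, $y\le\mathbf 0$. Each of its points is a convex combination of extreme points plus a recession direction, and is thus dominated by that convex combination. The claim follows because the covered points form a convex set. □

The proposed inequalities are valid, so by Lemma 4 they describe $H(G)$ provided that every extreme point of $R(G)$ is covered. Our tool for showing this is the following fact, which holds because an extreme point is the unique solution of its tight constraints taken as equations.

> $(*)$ If $z$ is an extreme point of $R(G)$ and $z\ne z^S$, then some inequality defining $R(G)$ is tight at $z$ and not tight at $z^S$.

An uncovered extreme point differs from every $z^S$, so $(*)$ applies to it for every $S$.

### 4.1 Clique with three nodes

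Suppose that $z=(x,y)$ is an uncovered extreme point of $R(K_3)$. At $z^{\{i,j\}}$ all $y$-components equal 1, and the only inequalities that are not tight are $x_i\ge0$, $x_j\ge0$ and $y_{ij}\le x_i+x_j$. By $(*)$,
$$y_{ij}=x_i+x_j\qquad\text{whenever } x_i,x_j>0.$$

It follows that $s\le1$. Indeed, if all three components of $x$ are positive, then $2s=y(V)\le s+1$. If only $x_i$ and $x_j$ are positive, then $s=y_{ij}\le1$. If only $x_i$ is positive, then $s=x_i<1$, as otherwise $z^{\{i\}}$ would dominate $z$.

Therefore the point
$$(1-s)\,z^{\emptyset}+x_1z^{\{1\}}+x_2z^{\{2\}}+x_3z^{\{3\}}$$
lies in $H(K_3)$. Its node components are $x_i$ and its pair components are $x_i+x_j\ge y_{ij}$, so it dominates $z$, a contradiction. Hence every point of $R(K_3)$ is covered. □

We will use this result with a fourth node attached.

**Lemma 5** *Let $G$ be $C_4$ or $K_4$. Suppose that $x\ge\mathbf 0$, that $y_{ij}\le\min\{1,x_i+x_j\}$ for all six pairs, and that (4) holds for $T=\{1,2,3\}$. If $x_4=0$ or $x_4\ge1$, then $(x,y)$ is covered.*

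*Proof.* The restriction of $(x,y)$ to $T$ lies in $R(K_3)$, so it is dominated by some $(x',y')\in H(K_3)$. By Lemma 4(a) we may take $x'_i=\min\{1,x_i\}$ for $i\in T$. If $x_4=0$, append the components $x'_4=0$ and $y'_{i4}=x'_i$ for $i\in T$. If $x_4\ge1$, append $x'_4=1$ and $y'_{i4}=1$. The resulting point dominates $(x,y)$.

Both extensions are affine maps. They send feasible solutions for $K_3$ to feasible solutions for $G$, since a pair has value 1 only when one of its own nodes is deleted. So the resulting point lies in $H(G)$. □

### 4.2 Cycle of length 4

Suppose that $z=(x,y)$ is an uncovered extreme point of $R(C_4)$. The solution $z^{\{1,3\}}$ has node components $(1,0,1,0)$ and all pair components equal to 1. The only inequalities that are not tight there are $x_1\ge0$, $x_3\ge0$ and the two inequalities (6). By $(*)$,
$$x_1=0,\quad\text{or}\quad x_3=0,\quad\text{or}\quad y_{13}=x_1+x_3+x_k\ \text{ for some }k\in\{2,4\}.\tag{10}$$

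Each alternative implies $y_{24}\le x_2+x_4$: the first two by (7), and the third by (8). Symmetrically, comparison with $z^{\{2,4\}}$ gives $y_{13}\le x_1+x_3$. Thus $y_{ij}\le x_i+x_j$ holds for all six pairs.

The third alternative in (10) now forces $x_k=0$, so in every case some component of $x$ is zero. By rotating the cycle we may assume $x_4=0$. Then (9) for $T=\{1,2,3\}$ is inequality (4), and Lemma 5 shows that $z$ is covered, a contradiction. Hence the system in Proposition 3 describes $H(C_4)$. □

### 4.3 Clique with four nodes

By Lemma 5 and symmetry, it suffices to show that $R(K_4)$ has no extreme point $z=(x,y)$ with $0<x_i<1$ for all $i$. Suppose that $z$ is such a point.

Consider the affine involution
$$x_i\mapsto1-x_i,\qquad y_{ij}\mapsto y_{ij}+1-x_i-x_j,$$
which is the usual complementation symmetry of the Boolean quadric polytope [6] written in our variables. It exchanges the slacks of $y_{ij}\le1$ and $y_{ij}\le x_i+x_j$, preserves the slack of each inequality (4), and exchanges the slacks of the two inequalities (5). The bounds $x_i\ge0$ are strict at both $z$ and its image, so the image is an extreme point of the same kind. Since $s$ is replaced by $4-s$, we may assume $s\le2$.

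Let $A=\{ij: y_{ij}=x_i+x_j\}$. For $\{i,j,k,l\}=V$, the only inequalities not tight at $z^{\{i,j\}}$ are $x_i\ge0$, $x_j\ge0$, $y_{ij}\le x_i+x_j$ and $y_{kl}\le1$. By $(*)$,
$$ij\in A\quad\text{or}\quad y_{kl}=1.\tag{11}$$
If neither $ij$ nor $kl$ were in $A$, we would get $2=y_{ij}+y_{kl}<s$. So $A$ meets each of the three perfect matchings, and hence contains two adjacent edges, say $12$ and $13$.

Whenever $1j,1k\in A$, inequality (4) for $\{1,j,k\}$ gives $y_{jk}\le1-x_1$. Thus $y_{23}<1$, and (11) yields $14\in A$. With $T=\{2,3,4\}$ we now have $y(V)=s+2x_1+y(T)$, and therefore
$$y_{jk}\le1-x_1\ \ (j,k\in T),\qquad y(V)\le s+3-x_1,\qquad y(T)\le x(T)+1-x_1.$$
Here the second inequality follows from the first, and the third from $y(V)\le2s+1$.

The inequalities not tight at $z^{\{1\}}$ are $x_1\ge0$, $y_{jk}\le1$ for $j,k\in T$, $y(V)\le s+3$ and $y(T)\le x(T)+1$. Each has slack at least $x_1>0$ at $z$, which contradicts $(*)$. □

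### 4.4 Non-redundancy

For each inequality in the three descriptions, the table gives a point that violates it and satisfies all the other inequalities of the same description. Components that are not listed are 0.

| Inequality | Point |
|---|---|
| $x_i\le1$ | $x_i=2$ |
| $x_i\ge0$ | $x_i=-1$, and $x_j=1$ for $j\ne i$ |
| $y_{ij}\le1$ | $x=\mathbf 1$, $y_{ij}=2$ |
| $y_{ij}\ge0$ | $y_{ij}=-1$ |
| (1) for a path $P$ from $i$ to $j$ | $x_k=1$ for $k\notin V(P)$, $y_{ij}=1$ |
| (4) or (9) for a set $T$ | $x_i=\frac12$ and $y_{ij}=1$ for $i,j\in T$ |
| (8), in $C_4$ | $x=\frac13\mathbf 1$, $y_{13}=y_{24}=1$ |
| $y(V)\le2s+1$, in $K_4$ | $x=\frac13\mathbf 1$, $y=\frac23\mathbf 1$ |
| $y(V)\le s+3$, in $K_4$ | $x=\frac23\mathbf 1$, $y=\mathbf 1$ |

So no inequality can be removed. This completes the proofs of Propositions 2 and 3. □
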